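# Bilinear Matrix Inequalities with Strictly Feasible Linearizations Are Feasible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized convex relaxations recover a feasible point of a bilinear matrix inequality (BMI) from an initial point that lies near the feasible set and satisfies a generalized Mangasarian–Fromovitz constraint qualification (G-MFCQ). We ask what this condition implies when it holds everywhere and nothing is known about the feasible set. We prove that if every linearization of a BMI is strictly feasible, then so is the BMI. Its feasible set is then connected and has the homology of a point. No compactness, coercivity or uniformity assumption is needed. We also bound the distance to the feasible set by a finite recursion in the pencil norm and the G-MFCQ function, and show that the recursion cannot be shortened. For equations, we obtain that every quadratic submersion is surjective with connected fibers. Both feasibility and connectedness fail in degree three. Finally, we exhibit a BMI that satisfies G-MFCQ everywhere, on which the sequential penalized SDP, SOCP and parabolic relaxations all diverge.

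## I. INTRODUCTION

Many controller synthesis problems lead to bilinear matrix inequalities, whose feasibility is NP-hard to decide [1]. Practical methods therefore solve convex problems built around an initial point. In [2], Kheirandishfard, Zohrizadeh and Madani add a penalty to the semidefinite programming (SDP), second-order cone programming (SOCP) and parabolic relaxations of a BMI. To analyze infeasible initial points, they introduce the G-MFCQ condition and a function $s$ that measures it. They prove exactness when the distance from the initial point to the feasible set is small compared with $s$. A sequential version appears in [3], and related guarantees for quadratically constrained programs appear in [4], [5].

These guarantees presuppose a nearby feasible point. The function $s$, however, is defined on the whole space and does not depend on the constant term of the BMI. This suggests a question: *if $s$ is positive everywhere, must a feasible point exist, and will the penalized relaxations find one?*

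For general nonlinear constraints, pointwise regularity does not give feasibility, because descent can escape to infinity. Global theorems exclude this by an additional assumption. In [6], the assumption is a divergent integral. In [7], [8], it is a condition of Palais–Smale or Malgrange type. A recent study of connected sublevel sets for invex functions is [9].

More is known in degree two. A quadratic map $\mathbb R^n\to\mathbb R^n$ with nonsingular Jacobian is injective by the midpoint proof of Wang's theorem [10], [11], and hence surjective [12]. This argument is confined to square systems of equations. In [13], [14], solvability of quadratic equations is obtained from a spectral condition and from degree theory on a bounded region, respectively. In [15], connectivity of intersections of quadrics is derived from a quantitative admissibility hypothesis on the forms.

The closest work to our topological statements is that of Agrachev and Lerario [16]. They compute the $\mathbb Z_2$-homology of projective sets defined by finitely many quadratic inequalities. We borrow their device of pairing points with multipliers, and the $\mathbb Z_2$ version of our Theorem 3(b) can also be extracted from their Theorem D. Their results do not treat matrix inequalities or give distance bounds.

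Our first contribution is that, for BMIs, no assumption at infinity is required: pointwise regularity gives a nonempty, connected and acyclic feasible set. The second is an explicit distance bound that stays finite however fast $s$ decays. Existence is proved by a fixed-point argument in which symmetry replaces the compactness in Browder's theorem [17]. The Borsuk–Ulam theorem enters in the way familiar from Lovász's work on graph coloring [18]. The third contribution is a negative answer to the algorithmic half of the question.

### A. Notation

The sets of symmetric and positive semidefinite $m\times m$ matrices are $\mathbb S_m$ and $\mathbb S_m^+$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The smallest and largest eigenvalues are $\underline\lambda$ and $\overline\lambda$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\oplus$ forms block-diagonal matrices. A map is *quadratic* if its entries are polynomials of degree at most two. A space is *acyclic* if it has the integral singular homology of a point. Such a space is nonempty and path-connected.

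## II. PROBLEM FORMULATION

As in [2], consider the minimization of $c^\top x$ over $x\in\mathbb R^n$ subject to

$$P(x)\triangleq p(x,xx^\top)\preceq0, \tag{1}$$

where

$$p(x,X)\triangleq F_0+\sum_k x_kK_k+L(X),\qquad L(X)\triangleq\sum_{i,j}X_{ij}L_{ij},$$

and $F_0$, $K_k$, $L_{ij}=L_{ji}$ belong to $\mathbb S_m$. Square terms are allowed. Write

$$\mathcal F\triangleq\{x: P(x)\preceq0\},\qquad \mathcal F^\circ\triangleq\{x: P(x)\prec0\}.$$

Neither set is assumed to be nonempty. With $DP(x)b=\sum_kb_kK_k+L(xb^\top+bx^\top)$, we have

$$P(x+b)=P(x)+DP(x)b+L(bb^\top). \tag{2}$$

The *linearization* of (1) at $x$ is the following strict linear matrix inequality (LMI) in $b$:

$$P(x)+DP(x)b\prec0. \tag{3}$$

Our aim is to deduce properties of $\mathcal F$ from the solvability of these LMIs.

## III. PRELIMINARIES

The first two definitions are taken from [2].

**Definition 1 (Pencil Norm and Feasibility Distance).** Let

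$$\|p\|_2\triangleq\max_{\|u\|=1}\big\|[u^\top L_{ij}u]_{ij}\big\|,\qquad d_{\mathcal F}(x)\triangleq\inf_{a\in\mathcal F}\|x-a\|.$$

Since $u^\top L(hh^\top)u=h^\top[u^\top L_{ij}u]_{ij}h$, we have

$$\|L(hh^\top)\|\le\|p\|_2\|h\|^2. \tag{4}$$

**Definition 2 (G-MFCQ Condition).** The G-MFCQ function is the continuous function

$$s(x)\triangleq\max_{\|b\|=1}\underline\lambda\big(-DP(x)b\big).$$

The point $x$ satisfies G-MFCQ if $s(x)>0$.

Our existence theorem needs only the following weaker condition.

**Definition 3 (L-MFCQ Condition).** A point $x$, feasible or not, satisfies L-MFCQ if the linearization (3) has a solution.

At feasible points this is the usual MFCQ condition. It holds on $\mathcal F^\circ$ with $b=0$, and it follows from G-MFCQ by scaling $b$. For a dual form, set $q_\Lambda(x)\triangleq\langle\Lambda,P(x)\rangle$. Separating an affine subspace from the negative definite cone shows that L-MFCQ fails at $x$ exactly when

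$$\nabla q_\Lambda(x)=0\quad\text{and}\quad q_\Lambda(x)\ge0\quad\text{for some }\Lambda\in\mathbb S_m^+\setminus\{0\}. \tag{5}$$

**Definition 4 (Concavity Defect).** The concavity defect $\kappa$ is the smallest codimension of a subspace $\mathcal V\subseteq\mathbb R^n$ such that $L(hh^\top)\preceq0$ for all $h\in\mathcal V$.

Always $\kappa\le n$, and $\kappa=0$ for an LMI. If the variables form two groups and products occur only between the groups, then $\kappa$ is at most the size of the smaller group.

## IV. FEASIBILITY FROM CONSTRAINT QUALIFICATION

### A. Matrix Inequalities

The following theorem answers the existence half of our question.

**Theorem 1.** *Assume that every $x\in\mathbb R^n$ satisfies L-MFCQ. Then $\mathcal F^\circ$ is nonempty and its closure is $\mathcal F$. Both sets are path-connected and acyclic.*

*Proof:* The proof is given in the Appendix.

In particular, it suffices that $s>0$ outside $\mathcal F^\circ$. If $s>0$ everywhere, the conclusion holds for every choice of $F_0$.

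By (5), Theorem 1 also gives a multiplier rule for arbitrary BMIs: *if $\mathcal F^\circ$ is empty or disconnected, then $q_\Lambda$ has a nonnegative stationary value for some nonzero $\Lambda\succeq0$.* Lagrangian duality would ask for a nonnegative minimum, which need not exist without convexity.

The existence statement holds on convex domains too. Let $\mathcal D$ be nonempty and convex, and suppose that for each $x\in\mathcal D$, (3) has a solution with $x+2b\in\mathcal D$. Then $\mathcal D$ meets $\mathcal F^\circ$, by Lemma 2 of the Appendix with all sets equal to $\mathcal D$. The example $P(x)=x^2$ on $(0,\infty)$ shows that the factor $2$ cannot be lowered.

### B. Feasibility Distance

Fix $\check x\notin\mathcal F$ and put

$$\gamma\triangleq\overline\lambda(P(\check x))>0,\qquad \sigma(r)\triangleq\min\{s(x):\|x-\check x\|\le r\}.$$

Starting from $r_0=0$, and for as long as $\sigma(r_j)>0$, define

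$$r_{j+1}\triangleq r_j+\frac{2\big(\gamma+\|p\|_2\,r_j^2\big)}{\sigma(r_j)}. \tag{6}$$

The next theorem requires G-MFCQ only on a bounded ball.

**Theorem 2.** *If $\sigma(r_j)>0$ for $j=0,\dots,\kappa$, then $\mathcal F$ is nonempty and*

$$d_{\mathcal F}(\check x)\le\frac{r_\kappa+r_{\kappa+1}}2. \tag{7}$$

*For every $\kappa\ge1$, there is an infeasible instance with concavity defect $\kappa$ for which $\sigma(r_j)>0$ for $j=0,\dots,\kappa-1$.*

*Proof:* The proof is given in the Appendix.

For $\kappa=0$, (7) is the usual error bound $\gamma/s(\check x)$. For general BMIs, a descent argument of Hadamard type requires the integral of $\sigma$ to reach $\gamma$. Theorem 2 places no restriction on the decay of $\sigma$.

### C. Quadratic Equations

The same ideas apply to equality constraints, where existence needs no rank condition.

**Theorem 3.** *Let $g:\mathbb R^n\to\mathbb R^\ell$ be quadratic.*

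*(a) If the Newton equation $g(x)+Dg(x)b=0$ is solvable for every $x$, then $g$ has a zero.*

*(b) If $Dg(x)$ has rank $\ell$ for every $x$, then $g$ is surjective and each fiber is a connected acyclic manifold.*

*Proof:* The proof is given in the Appendix.

For $\ell=n$, part (b) is the known bijectivity statement [10]–[12]. Connectedness can fail in part (a). The system $xw=0$, $w=1+xy$ is affine and solvable in $(y,w)$ for each fixed $x$, so its Newton equations are solvable. Its solution set has three components.

### D. Sharpness of the Assumptions

*Strictness is needed in (3).* Consider

$$P(x,y)=\begin{bmatrix}-x&1\\1&-y\end{bmatrix}\oplus[\,y^2\,].$$

This BMI is infeasible, since it requires $y=0$ and $xy\ge1$. Its non-strict linearization at $(x,y)$ is satisfied at the point $(1/y',y')$, where $y'=y/2$ if $y>0$ and $y'=1$ otherwise.

*Connectedness fails in degree three.* The polynomial $1+x+x^2y$, a translate of Broughton's example [19], has no stationary point. The set where it is nonpositive misses the line $x=0$ and meets both sides of it.

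*Feasibility fails in degree three.* The polynomial $f=x^2+(1+x+x^2y)^2$ is positive. If $\partial_yf=0$, then either $x=0$ and $\partial_xf=2$, or $1+x+x^2y=0$ and $\partial_xf=2x\ne0$. Hence $f\le0$ is an infeasible system whose Jacobian has full row rank everywhere.

We lower its degree as in [11]. Suppose a constraint $f_i\le0$ has a term $\alpha\beta$ of maximal degree $d\ge4$, where $\alpha,\beta$ are monomials of degree between $2$ and $d-2$. With new variables $u,v$, replace it by

$$-(u+\alpha)\le0,\qquad v+\beta\le0,\qquad f_i-(u+\alpha)(v+\beta)\le0.$$

These imply $f_i\le0$, so the system stays infeasible. Row operations turn their differentials into $du+d\alpha$, $dv+d\beta$ and $df_i$, so full row rank is preserved. The term $\alpha\beta$ disappears and all new terms have degree below $d$. Repetition gives an infeasible diagonal matrix inequality of degree at most three that satisfies G-MFCQ everywhere.

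## V. SEQUENTIAL PENALIZED RELAXATION

To study feasibility, take $c=0$. In the variable $H=X-xx^\top$, the penalized convex relaxation of [2] at $\check x$ becomes

$$\underset{x,\,H}{\text{minimize}}\ \ \|x-\check x\|^2+\operatorname{tr}H\qquad\text{subject to}\quad P(x)+L(H)\preceq0,\quad H\in\mathcal C. \tag{8}$$

Here $\mathcal C$ is one of the following nested cones:

- the SDP cone $\mathcal C_1=\mathbb S_n^+$;
- the SOCP cone $\mathcal C_2=\{H: H_{ii}\ge0,\ H_{ii}H_{jj}\ge H_{ij}^2\ \ \forall i,j\}$;
- the parabolic cone $\mathcal C_3=\{H: H_{ii}\ge0,\ H_{ii}+H_{jj}\ge2|H_{ij}|\ \ \forall i,j\}$.

Given $x^0$, the *sequential scheme* takes $(x^j,H^j)$ to be any optimal solution of (8) with $\check x=x^{j-1}$. The next theorem describes its behavior under the hypothesis of Theorem 1.

**Theorem 4.** *Let $\mathcal C\in\{\mathcal C_1,\mathcal C_2,\mathcal C_3\}$.*

*(a) If every point satisfies L-MFCQ, then the scheme is well defined. Either $H^j=0$ and $x^j\in\mathcal F$ for some $j$, or $\|x^j\|\to\infty$.*

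*(b) Every point satisfies G-MFCQ for*

$$P(u,y,w,v)=\begin{bmatrix}-u&2-yw&0\\2-yw&2+w-v^2&0\\0&0&v-1\end{bmatrix}. \tag{9}$$

*Nevertheless, from every initial point in*

$$\mathcal U\triangleq\{(u,y,w,v): 0<u\le y,\ \ y\ge4,\ \ 0\le w\le\tfrac12,\ \ v>0\},$$

*the iterates remain infeasible and diverge to infinity.*

*Proof:* The proof is given in the Appendix.

The BMI (9) is strictly feasible, as Theorem 1 requires: $P(1,-\tfrac23,-3,0)=-I$. Since $\mathcal U$ has nonempty interior, a small perturbation of the initial point need not prevent divergence.

## VI. CONCLUSIONS

A BMI whose linearizations are all strictly feasible has a nonempty, connected and acyclic feasible set. The distance to that set is bounded by $\kappa+1$ steps of an explicit recursion whenever G-MFCQ holds on the corresponding ball. Feasibility and connectedness are special to degree two, and they hold even when sequential penalized relaxation diverges. We have not determined whether the feasible set must be contractible. We also do not give an efficient method for verifying the hypothesis or for finding the feasible point.

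## APPENDIX

The existence proofs use the polarization

$$\tilde P(x,z)\triangleq p\Big(\frac{x+z}2,\ \frac{xz^\top+zx^\top}2\Big).$$

It is symmetric in $(x,z)$ and affine in each argument. Direct expansion gives

$$\tilde P(x,x+2b)=P(x)+DP(x)b, \tag{10}$$

$$\tilde P(y+h,y-h)=P(y)-L(hh^\top). \tag{11}$$

By (10), L-MFCQ holds at $x$ exactly when $\tilde P(x,z)\prec0$ for some $z$. The first lemma is the standard selection argument of [17].

**Lemma 1.** *Let $\mathcal D,\mathcal D'\subseteq\mathbb R^n$ be nonempty and convex. Assume that for each $x\in\mathcal D$ there is $z\in\mathcal D'$ with $\tilde P(x,z)\prec0$. Then there is a continuous $f:\mathcal D\to\mathcal D'$ with $\tilde P(x,f(x))\prec0$ on $\mathcal D$, and the set*

$$\mathcal R(\mathcal D,\mathcal D')\triangleq\{(x,z)\in\mathcal D\times\mathcal D':\tilde P(x,z)\prec0\}$$

*is contractible.*

*Proof:* The sets $\{x\in\mathcal D:\tilde P(x,z)\prec0\}$, for $z\in\mathcal D'$, form a relatively open cover of $\mathcal D$. Take a locally finite partition of unity $\{\rho_z\}$ subordinate to it, and put $f(x)=\sum_z\rho_z(x)z$. This map has the required properties because $\tilde P(x,\cdot)$ is affine and $\mathcal D'$ is convex. For the same reasons, the homotopy $(x,(1-t)z+tf(x))$ deforms $\mathcal R(\mathcal D,\mathcal D')$ onto the graph of $f$. That graph is homeomorphic to $\mathcal D$. ∎

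The next lemma uses symmetry to produce a feasible point.

**Lemma 2.** *Let $\mathcal D_0\subseteq\dots\subseteq\mathcal D_{\kappa+1}$ be nonempty convex sets. Assume that for each $j\le\kappa$ and $x\in\mathcal D_j$ there is $z\in\mathcal D_{j+1}$ with $\tilde P(x,z)\prec0$. Then $(x+z)/2\in\mathcal F^\circ$ for some $x\in\mathcal D_\kappa$ and $z\in\mathcal D_{\kappa+1}$.*

*Proof:* Let $\mathcal R_j=\mathcal R(\mathcal D_j,\mathcal D_{j+1})$. Let $S^j$ be the unit sphere of $\mathbb R^{j+1}$, with closed upper hemisphere $S^j_+$. For $j=0,\dots,\kappa$, we construct continuous maps $\phi_j:S^j\to\mathcal D_{j+1}$ such that

$$\big(\phi_j(\xi),\phi_j(-\xi)\big)\in\mathcal R_j\qquad\text{for all }\xi\in S^j_+. \tag{12}$$

For $j=0$, let $(\phi_0(1),\phi_0(-1))$ be any element of $\mathcal R_0$.

Suppose $\phi_{j-1}$ has been constructed. By (12) and the symmetry of $\tilde P$, the map

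$$\xi\mapsto(\phi_{j-1}(\xi),\phi_{j-1}(-\xi))$$

sends the whole of $S^{j-1}$ into $\mathcal R_j$. Regard $S^{j-1}$ as the boundary of the disk $S^j_+$. Since $\mathcal R_j$ is contractible by Lemma 1, this map extends to $(\psi,\psi'):S^j_+\to\mathcal R_j$. For $\xi\in S^j_+$, define $\phi_j(\xi)=\psi(\xi)$ and $\phi_j(-\xi)=\psi'(\xi)$. Both definitions agree with $\phi_{j-1}$ on the equator, so $\phi_j$ is continuous and satisfies (12).

Take $\mathcal V$ as in Definition 4, with quotient map $\pi:\mathbb R^n\to\mathbb R^n/\mathcal V\cong\mathbb R^\kappa$. The Borsuk–Ulam theorem [18] states that a continuous map $S^\kappa\to\mathbb R^\kappa$ takes equal values at some antipodal pair. Applied to $\pi\circ\phi_\kappa$, it yields $(x,z)\in\mathcal R_\kappa$ with $h=(x-z)/2\in\mathcal V$. By (11),

$$P\Big(\frac{x+z}2\Big)=\tilde P(x,z)+L(hh^\top)\prec0.\qquad∎$$

For the topological statements, let $H_c^*$ denote integral sheaf cohomology with compact supports. Call a locally compact Hausdorff space *null* if all these groups vanish. The empty set and closed half-lines are null. We use three standard facts [20].

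- **(T1)** If $Z$ is closed in $E$, there is a long exact sequence
$$\cdots\to H_c^j(E\setminus Z)\to H_c^j(E)\to H_c^j(Z)\to H_c^{j+1}(E\setminus Z)\to\cdots.$$
Thus removing an open or closed null subset does not change $H_c^*$.
- **(T2)** If a continuous map $E\to Y$ of locally compact Hausdorff spaces has only null fibers, then $E$ is null. This follows from the Leray spectral sequence with compact supports, and the map need not be proper.
- **(T3)** If $M$ is an oriented $n$-manifold without boundary, then $H_j(M)\cong H_c^{n-j}(M)$.

All spaces to which we apply these facts are locally closed subsets of Euclidean spaces, and hence locally compact.

**Lemma 3.** *The following sets are null:*

*(i) a closed convex cone $\Gamma$ that contains a vector $e$ but not $-e$;*

*(ii) the set $\{x:q(x)\ge0\}$, where $q$ is a quadratic function that is negative at each of its stationary points.*

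*Proof:* (i) A line parallel to $e$ cannot lie in $\Gamma$, since then $-e\in\Gamma$. It therefore meets $\Gamma$ in a closed half-line or not at all. Apply (T2) to the projection along $e$.

(ii) Write $q(x)=x^\top Ax+a^\top x+a_0$ with $A$ symmetric. If $q$ has no stationary point, then $a$ is not in the range of $A$, so there is $e\in\ker A$ with $a^\top e=1$. Then $q(x+te)=q(x)+t$, and the projection of the set along $e$ has closed half-lines as fibers.

If $x_0$ is stationary, then $q(x_0+t\xi)=q(x_0)+t^2\xi^\top A\xi$ with $q(x_0)<0$. The set misses $x_0$, and its radial projection from $x_0$ has fibers that are empty or closed half-lines. In both cases (T2) applies. ∎

The following lemma treats inequalities and equations together. As in [16], one set of pairs of points and multipliers is projected in two ways.

**Lemma 4.** *Let $g:\mathbb R^n\to\mathbb R^\ell$ be quadratic, with $\ell\ge0$. Assume that for every nonzero $(\Lambda,\mu)\in\mathbb S_m^+\times\mathbb R^\ell$, the function $q_\Lambda+\mu^\top g$ is negative at each of its stationary points. Then*

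$$M\triangleq\{x:P(x)\prec0,\ g(x)=0\}$$

*is an acyclic manifold of dimension $n-\ell$.*

*Proof:* The hypothesis for $(0,\mu)$ and $(0,-\mu)$ shows that $\mu^\top g$ has no stationary point when $\mu\ne0$. Thus $Dg$ has rank $\ell$ everywhere, and $M$ is an orientable manifold of dimension $n-\ell$, possibly empty. Consider the closed set

$$E\triangleq\{(x,\Lambda,\mu)\in\mathbb R^n\times\mathbb S_m^+\times\mathbb R^\ell:\ q_\Lambda(x)+\mu^\top g(x)\ge0\}.$$

First project to $(\Lambda,\mu)$. By Lemma 3(ii) and (T2), the open part of $E$ where $(\Lambda,\mu)\ne0$ is null. Its complement is $\mathbb R^n\times\{0\}$, so (T1) gives

$$H_c^*(E)\cong H_c^*(\mathbb R^n). \tag{13}$$

Now project to $x$. Each fiber is a closed convex cone, and there are three cases.

- If $g(x)\ne0$, the fiber is null by Lemma 3(i) with $e=(0,g(x))$.
- If $g(x)=0$ and $P(x)\not\prec0$, choose $u\ne0$ with $u^\top P(x)u\ge0$. The fiber is null by Lemma 3(i) with $e=(uu^\top,0)$.
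- If $x\in M$, the fiber is $\{0\}\times\mathbb R^\ell$.

Remove from $E$ the open part belonging to the first case, and then the closed part belonging to the second. Both are null by (T2), so (T1) gives

$$H_c^*(E)\cong H_c^*(M\times\mathbb R^\ell). \tag{14}$$

By (T3), (13) and (14),

$$H_j(M)\cong H_j(M\times\mathbb R^\ell)\cong H_c^{n-j}(\mathbb R^n).$$

This group is $\mathbb Z$ for $j=0$ and zero otherwise. ∎

The last lemma solves one round of the sequential scheme for the example.

**Lemma 5.** *For the BMI (9) and $\check x\in\mathcal U$, every optimal solution $(x,H)$ of (8) has $x\in\mathcal U$.*

*Proof:* Write $\check x=(\check u,\check y,\check w,\check v)$. For $0\le\theta\le1/\check y$, define $u,y,w$ by

$$u=\check u+\tfrac12\theta^2,\qquad y=\check y+\theta w,\qquad w=\check w-\tfrac12+\theta y. \tag{15}$$

Then $w=(\check w-\frac12+\theta\check y)/(1-\theta^2)$. This is at most $0$ at $\theta=0$ and exceeds $\frac12$ at $\theta=1/\check y$. Hence there is an interval $[\theta_0,\theta_1]$ on which $0\le w\le\frac12$, with $w=0$ at $\theta_0$ and $w=\frac12$ at $\theta_1$. On this interval,

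$$y\ge\check y\ge4,\qquad \theta y=w-\check w+\tfrac12\le1,\qquad 0\le\theta u\le\theta\check y+\tfrac12\theta^3\le\tfrac32.$$

The quantity $\theta u+yw$ is therefore below $2$ at $\theta_0$ and at least $2$ at $\theta_1$. Fix $\theta$ in the interval with

$$\theta u=2-yw. \tag{16}$$

Then $yw\ge\frac12\ge\frac12\theta y$, so $w\ge\theta/2$. By (15), $u-\check u\le y-\check y$. Thus $x^+\triangleq(u,y,w,1)$ belongs to $\mathcal U$.

We now show that $x^+$ is the only optimal $x$. Put

$$H^+=(1+w+\theta^2u)\,e_4e_4^\top\in\mathcal C_1,\qquad \Lambda=\begin{bmatrix}\theta^2&\theta\\\theta&1\end{bmatrix}\oplus[\,2\check v\,]\succeq0,$$

where $e_4$ is the fourth coordinate vector. By (16),

$$P(x^+)+L(H^+)=\begin{bmatrix}-u&\theta u\\\theta u&-\theta^2u\end{bmatrix}\oplus[\,0\,].$$

This matrix is negative semidefinite and orthogonal to $\Lambda$.

Let $\Phi(x)=\|x-\check x\|^2+q_\Lambda(x)$. For any feasible pair of (8), adding the nonpositive number $\langle\Lambda,P(x)+L(H)\rangle$ to the objective gives

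$$\|x-\check x\|^2+\operatorname{tr}H\ \ge\ \Phi(x)+H_{11}+H_{22}+H_{33}-2\theta H_{23}\ \ge\ \Phi(x). \tag{17}$$

The second inequality uses $H\in\mathcal C_3$ and $0\le\theta\le\frac14$. The function $\Phi$ does not depend on the fourth variable and is strictly convex in the other three. Its stationarity equations are (15), so $x^+$ minimizes it.

Equality holds in (17) at $(x^+,H^+)$, so this pair is optimal. Any other optimal pair also gives equality in (17) and minimizes $\Phi$. Its first three coordinates are therefore those of $x^+$. Equality in the first step of (17) forces $2\check v(x_4-1)=0$, so $x=x^+$. ∎

*Proof of Theorem 1:* Lemma 2 with every $\mathcal D_j=\mathbb R^n$ shows that $\mathcal F^\circ\ne\emptyset$. Since (5) holds at no point, Lemma 4 with $\ell=0$ shows that $\mathcal F^\circ$ is acyclic.

By Lemma 1 and (10), there is a continuous solution $b(x)$ of (3). Put

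$$\varepsilon(x)=-\overline\lambda\big(P(x)+DP(x)b(x)\big)>0,\qquad \tau(x)=\frac{\varepsilon(x)}{1+\varepsilon(x)+\|p\|_2\|b(x)\|^2}.$$

For $x\in\mathcal F$ and $0<t\le\tau(x)$, (2) and (4) give

$$P(x+tb(x))\preceq(1-t)P(x)-t\big(\varepsilon(x)-t\|p\|_2\|b(x)\|^2\big)I\prec0.$$

Hence $\mathcal F$ is the closure of $\mathcal F^\circ$. Moreover, the homotopy $x+t\tau(x)b(x)$, $t\in[0,1]$, preserves both sets and ends in $\mathcal F^\circ$. The inclusion $\mathcal F^\circ\subseteq\mathcal F$ is thus a homotopy equivalence, and $\mathcal F$ is acyclic. ∎

*Proof of Theorem 2:* Let $\mathcal D_j$ be the closed ball of radius $r_j$ about $\check x$. Take $j\le\kappa$ and $x=\check x+h\in\mathcal D_j$. There is a unit vector $b$ with $DP(x)b\preceq-\sigma(r_j)I$. Put $t=r_{j+1}-r_j$ and $z=\check x-h+tb\in\mathcal D_{j+1}$. By (10), (11), (4) and (6),

$$\tilde P(x,z)=P(\check x)-L(hh^\top)+\tfrac t2DP(x)b\preceq\big(\gamma+\|p\|_2r_j^2-\tfrac t2\sigma(r_j)\big)I=0.$$

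For each $\varepsilon>0$, Lemma 2 therefore applies to $P-\varepsilon I$. It gives a point within distance $(r_\kappa+r_{\kappa+1})/2$ of $\check x$ at which $P\prec\varepsilon I$. A convergent subsequence as $\varepsilon\to0$ proves (7).

For the last assertion, let $m=1$ and $\check x=0$, and define

$$P(x)=1+\sum_{i=1}^n\Big(1-\frac{x_i}{a_i}\Big)^2,\qquad a_1=1,\quad a_{i+1}=a_i+4a_i(n+1+a_i^2).$$

This instance is infeasible, with $\kappa=n$, $\gamma=n+1$ and $\|p\|_2=1$. Here $s(x)=\|\nabla P(x)\|$, and the $i$th partial derivative shows that $\sigma(r)\ge1/a_i$ for $r\le a_i/2$. If $i<n$ and $r_{i-1}\le a_i/2$, then (6) gives

$$r_i\le \frac{a_i}2+2a_i(n+1+a_i^2)=\frac{a_{i+1}}2.$$

By induction, $r_j\le a_{j+1}/2$ and $\sigma(r_j)>0$ for all $j\le n-1$. ∎

*Proof of Theorem 3:* (a) We use the Euler characteristic $\chi$ of semialgebraic sets [21, Ch. 4]. It is additive on finite disjoint unions, invariant under semialgebraic bijections, and satisfies $\chi(\mathbb R^d)=(-1)^d$. If all fibers of a semialgebraic map $A\to B$ have Euler characteristic $e$, then $\chi(A)=e\chi(B)$.

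Let

$$\mathcal R=\{(x,z):g(x)+\tfrac12Dg(x)(z-x)=0\}.$$

As in (10), the defining expression is symmetric in $(x,z)$. Each fiber of $\mathcal R$ over $x$ is a nonempty affine space, so it has $\chi=\pm1$. Partitioning $\mathbb R^n$ by fiber dimension gives $\chi(\mathcal R)\equiv\chi(\mathbb R^n)\equiv1\pmod2$.

Split $\mathcal R$ into the parts $x<z$, $x=z$ and $x>z$ in lexicographic order. The swap of $x$ and $z$ exchanges the first and third parts. The second part, which is a copy of $g^{-1}(0)$, therefore has odd Euler characteristic. In particular, it is nonempty.

(b) For any $a\in\mathbb R^\ell$, apply Lemma 4 to $g-a$ with $m=1$ and $P\equiv-1$. The function $-\Lambda+\mu^\top(g-a)$ has no stationary point if $\mu\ne0$. It is negative everywhere if $\mu=0$ and $\Lambda>0$. Hence $g^{-1}(a)$ is an acyclic manifold. ∎

*Proof of Theorem 4:* (a) Problem (8) is feasible by Theorem 1. Every $H\in\mathcal C_3$ satisfies $|H_{ij}|\le\operatorname{tr}H$, so the objective has compact sublevel sets on the feasible region and its minimum is attained. The same inequality gives $\beta>0$ with $\|L(H)\|\le\beta\operatorname{tr}H$ on $\mathcal C$.

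The pair $(x^j,H^j)$ is feasible in the next round. Hence

$$\|x^{j+1}-x^j\|^2+\operatorname{tr}H^{j+1}\le\operatorname{tr}H^j,$$

and $x^j-x^{j-1}\to0$.

Suppose that $\|x^j\|$ does not tend to infinity, so that a subsequence converges to some $\bar x$. By L-MFCQ at $\bar x$, there are $b$ and $\varepsilon>0$ with $P(x)+DP(x)b\preceq-\varepsilon I$ on a neighborhood of $\bar x$. Put $\rho=\varepsilon/(2\beta)$. Choose $j\ge1$ with $x^j$ in this neighborhood and $2\|b\|\,\|x^j-x^{j-1}\|<\rho$. Write $(x,H)=(x^j,H^j)$.

If $H\ne0$, then $\operatorname{tr}H>0$. For small $t>0$, the matrix $H_t=(1-t-t\rho/\operatorname{tr}H)H$ lies in $\mathcal C$, and

$$\begin{aligned}P(x+tb)+L(H_t)&=(1-t)\big(P(x)+L(H)\big)+t\big(P(x)+DP(x)b\big)-\frac{t\rho}{\operatorname{tr}H}L(H)+t^2L(bb^\top)\\&\preceq-\tfrac12t\varepsilon I+t^2L(bb^\top)\preceq0.\end{aligned}$$

Along these feasible pairs, the objective of round $j$ has derivative

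$$2b^\top(x^j-x^{j-1})-\operatorname{tr}H-\rho<0$$

at $t=0$. This contradicts optimality. Hence $H^j=0$ and $x^j\in\mathcal F$.

(b) For $b=(t,0,-1-2v,-1)$,

$$DP(x)b=\begin{bmatrix}-t&y(1+2v)\\y(1+2v)&-1\end{bmatrix}\oplus[\,-1\,].$$

This is negative definite for large $t$, so G-MFCQ holds everywhere. No point of $\mathcal U$ is feasible, since $0<v\le1$ and $w\ge0$ imply $2+w-v^2\ge1$. By Lemma 5, the iterates stay in $\mathcal U$. Part (a) then gives $\|x^j\|\to\infty$. ∎
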